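# Minimax Robustness of Depth-Based Scale Curves for Elliptical Distributions in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence function of the depth-based scale curve predicts an error of order $\sigma(\varepsilon+n^{-1/2})$ in estimating its logarithm, where $n$ is the sample size, $\varepsilon$ the fraction of corrupted observations, and $\sigma$ the spread of the log curve. We determine when this prediction is correct for elliptical distributions on $\mathbb R^d$ with unknown center and scatter, assuming $d\ge3$, $n\ge Cd$, and adversarial replacement of a fraction $\varepsilon\le1/100$ of the data. For a known generator with $\sigma\ge1$ and Fisher information $O(\sigma^{-2})$ for the log volume, the minimax error over the central half of the curve is of order $(\sigma+d/\sqrt n)(\varepsilon+n^{-1/2})$. In particular, the log determinant of a normal covariance matrix has minimax error of order $\sqrt{d/n}+\varepsilon\sqrt d$ as soon as $n\ge Cd$. For an unknown generator, with $\sigma\ge C\sqrt d$ and $n\le cd^2/\log d$, the minimax error is of order $\sigma(\varepsilon+n^{-1/2})+d/\sqrt n$, up to a factor $\sqrt{\log n}$ in the last term. For normal data under mixture contamination at any fixed level below $1/2$, the exact minimax bias is attained when $d\to\infty$ and $n/d\to\infty$. The estimators are affine equivariant and estimate neither center nor scatter. They are not computationally efficient.

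*AMS Subject Classification:* Primary 62G35; Secondary 62H12, 62C20.

*Key words and phrases:* robustness; scale curve; generalized quantiles; generalized variance; high dimension; minimax rates.

## 1 Introduction

The *scale curve* of Liu, Parelius and Singh [12] plots the volume $V_F(p)$ of the depth-based central region of probability $p$ against $p$. Its purpose is to reduce the dispersion of a distribution $F$ in any number of dimensions to one curve, which is a generalized quantile function in the sense of Einmahl and Mason [7]. Wang and Serfling [21] computed its influence function. For regular elliptical $F$ they found the step function that belongs to a univariate quantile. This suggests that the curve can be estimated as accurately and as robustly as a univariate quantile function.

That calculation holds the dimension $d$ fixed, and it is not clear what remains of it when $d$ is large. The sample halfspace curve itself degenerates. For standard normal data with $\log n=o(d)$, with high probability $X_i'X_i>X_i'X_j$ for all $j\ne i$, so every observation has depth $1/n$ and the sample curve is constant. Substituting an estimated scatter matrix raises another difficulty. Even for clean normal data, the log determinant of the sample covariance has bias of order $d^2/n$. The bias can be removed exactly [2], but the correction presupposes a clean sample. Here we ask what *any* estimator can achieve under contamination, and for which $n$ and $d$ the influence function gives the answer.

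We now fix the setting. Let $F$ be the law of
$$X=\mu+RAU,\qquad |\det A|=1, \tag{1}$$
where $U$ is uniform on the unit sphere of $\mathbb R^d$ and $R>0$ is independent of $U$. The law of $R$, up to scale, is the *generator*. If $R$ is continuous, the central regions of the halfspace depth are the ellipsoids $\{x:|A^{-1}(x-\mu)|\le r\}$. With $v_d$ the volume of the unit ball, the central region whose boundary passes through $X$ has log volume
$$Z=\log(v_dR^d).$$
We call $Z$ the *score* of $X$. The log scale curve $Q_F=\log V_F$ is the quantile function of $Z$, and we take this as the definition of $Q_F$ for arbitrary $R$. Its *spread* is
$$\sigma(F)=Q_F(7/8)-Q_F(1/8).$$
In this notation, the influence function of [21, Corollary 3.1] at a point $y$ is
$$Q_F'(p)\,\big(p-\mathbf 1\{y\text{ lies in the $p$th central region}\}\big). \tag{2}$$
The bias and the standard error that it predicts add up to order $\sigma(\varepsilon+n^{-1/2})$.

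Let $\mathbf X=(X_1,\dots,X_n)$ be a sample from $F$. An *$\varepsilon$-corruption* is any $\mathbf Y$ that agrees with $\mathbf X$ on a set $G$ of at least $(1-\varepsilon)n$ indices. It may be chosen with knowledge of $\mathbf X$. We measure error by
$$\|\hat Q-Q_F\|=2\int_{1/4}^{3/4}|\hat Q(p)-Q_F(p)|\,dp.$$
The *minimax error* $\mathcal M(\mathcal F)$ of a class $\mathcal F$ is the infimum of those $t$ for which some estimator has the following property: for each $F\in\mathcal F$, with probability at least $0.99$, its error is at most $t$ on every $\varepsilon$-corruption of $\mathbf X$. We consider two classes:

- $\mathcal F(F_0)$, the nonsingular affine images of one elliptical law $F_0$ (known generator);
- $\mathcal F_\sigma$, all laws (1) with $\sigma(F)\le\sigma$ (unknown generator).

Throughout we assume

**Condition A.** $F$ has the form (1), $d\ge3$, and $n\ge C_0d$ for a sufficiently large constant $C_0$.

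No moments or density are required. One lower bound also uses

**Condition B.** The score $Z$ has an absolutely continuous density whose Fisher information for location is at most $s^{-2}$.

Our main result, Theorem 5.1, concerns $\varepsilon\le1/100$. For a known generator with $\sigma\ge1$ that satisfies Condition B with $s$ of order $\sigma$,
$$\mathcal M(\mathcal F(F_0))\asymp\Big(\sigma+\frac d{\sqrt n}\Big)\Big(\varepsilon+\frac1{\sqrt n}\Big). \tag{3}$$
Thus the dimension adds $d/\sqrt n$ to the gross error sensitivity. The influence function gives the right order exactly when $n\gtrsim d^2/\sigma^2$. For an unknown generator, with $\sigma\ge C\sqrt d$ and $n\le cd^2/\log d$, the rate is $\sigma(\varepsilon+n^{-1/2})+d/\sqrt n$, up to a factor $\sqrt{\log n}$ in the last term.

The proof has four parts.

(a) In Section 2 we assign radii to the observations so that all weighted scatter determinants of a given subsample size are nearly equal. Any such assignment recovers most of the true scores to within $O(1+d/\sqrt n)$.

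(b) In Section 3.1 the quantile function of the recovered scores gives the upper bound for an unknown generator.

(c) In Section 3.2 a second generalized quantile converts an estimator that resists a fixed fraction of outliers into one whose error is linear in $\varepsilon+n^{-1/2}$.

(d) In Section 4 we prove the lower bounds.

The closest earlier results are the following. Cai, Liang and Zhou [2] obtained the rate $\sqrt{d/n}$ for the normal log determinant without contamination. Chen, Gao and Ren [3] obtained the rate $\sqrt{d/n}+\varepsilon$ for a scatter matrix in operator norm under mixture contamination. For the log determinant this yields only $d(\sqrt{d/n}+\varepsilon)$. Diakonikolas and Kane [5] showed that robustly testing a covariance matrix in Frobenius norm needs order $d^2$ observations, although order $d$ suffice for clean data. By (3), the normal log determinant reaches its optimal robust rate with order $d$ observations. We know of no earlier minimax rates under contamination, in this range of $n$ and $d$, for the log determinant or the scale curve.

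Several ingredients have precedents. Subsample determinants go back to Rousseeuw [15], and inverse squared radii as weights to Tyler [18]. Requiring all large subsamples to agree is the idea of resilience [16], and recovery from approximate subset statistics resembles the reconstruction argument of Dinur and Nissim [6]. Optimizing a statistic over Hamming neighborhoods is familiar in differential privacy [1, 8]. Lemma 4.1 is a version of a result of Cherapanamjeri and Lee [4]. Standard tools are stated in the Appendix and cited as (F1)–(F7).

**Example** *Three generators.* Let $\varepsilon\le1/100$.

*Normal.* Here $Z=\frac d2\log\chi^2_d+\text{const}$, so $\sigma\asymp\sqrt d$ and $s=\sqrt{d/2}$. Also $Q_F-\frac12\log\det\Sigma$ is a known function. Hence the minimax error for $\log\det\Sigma$, or for the entropy, is of order
$$\sqrt{d/n}+\varepsilon\sqrt d\qquad\text{for all }n\ge C_0d.$$

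*Student's $t$ with $\nu$ degrees of freedom, $\nu$ fixed.* Here $Z=\frac d2(\log\chi_d^2-\log\chi_\nu^2)+\text{const}$, so $\sigma\asymp d$ and we may take $s=d/\sqrt{2\nu}$. The rate is $d(\varepsilon+n^{-1/2})$. For $n\le d^2$, Theorem 3.1 attains it without knowledge of the generator.

*Uniform on an ellipsoid.* Here $Q_F(p)=\log p+\text{const}$, and (2) predicts an error of order $\varepsilon+n^{-1/2}$. For $C_0d\le n\le d^2/4$, Theorems 3.3 and 4.2 show that the true order is $\varepsilon d/\sqrt n+d/n$. When $n\asymp d$, the prediction is too small by a factor of order $\sqrt d$. □

## 2 Recovery of the scores from a contaminated sample

Fix $\varepsilon_0\in(0,1/2)$ and put $k=\lfloor(1-2\varepsilon_0)n/20\rfloor$. The positive constants $c$, $C$, $C_0$, and so on depend only on $\varepsilon_0$. Except in Theorem 3.2 and its applications, later sections take $\varepsilon_0=1/20$, so that the constants are absolute.

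For data $\mathbf y$, a set $T$ of $k$ indices, and positive radii $r_i$, define
$$S_T(\mathbf y,r)=\frac dk\sum_{i\in T}r_i^{-2}(y_i-m)(y_i-m)',$$
where $m$ is the mean of the $y_i$, $i\in T$, with weights $r_i^{-2}$. Equivalently,
$$v'S_T(\mathbf y,r)v=\frac dk\min_{a\in\mathbb R}\sum_{i\in T}r_i^{-2}(v'y_i-a)^2. \tag{4}$$
So $S_T$ is increasing in the positive semidefinite order, and homogeneous of degree one, in the weights $r_i^{-2}$. Replacing $m$ by another point can only increase it. Its determinant is unchanged by volume-preserving affine maps of the data. In the proofs of this section we may therefore take $\mu=0$ and $A=I$.

### 2.1 The determinants at the true radii

Write $\mathbf R=(R_1,\dots,R_n)$ and $N_T=(d/k)\sum_{i\in T}U_iU_i'$.

**Lemma 2.1** *Assume Condition A. There are numbers $b=b(n,d)$ and $\eta=C(1+d/\sqrt n)\ge1$, not depending on $F$, and an event $\Omega$ of probability at least $1-Ce^{-cn}$, on which*
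$$N_T\preceq C_1I,\qquad |\log\det S_T(\mathbf X,\mathbf R)-b|\le\eta\qquad\text{for all }T\text{ with }|T|=k.$$

**Proof.** The first bound follows from (F2), since $k\asymp n$.

Next we bound $S_T=S_T(\mathbf X,\mathbf R)$ from below. Let $\beta=k/(4n)$. For a unit vector $v$, the density of $v'U$ is at most $\sqrt{d/2\pi}$. Conditioning on $R$ gives
$$P\big(|v'U-a/R|\le\beta/\sqrt d\big)\le\beta\qquad\text{for every }a.$$
These events are slabs in the variable $(U,1/R)\in\mathbb R^{d+1}$, so they form a class of VC dimension $O(d)$. By (F1), with probability at least $1-e^{-cn}$ each slab contains at most $2\beta n=k/2$ observations. Then (4) gives $S_T\succeq c_1I$ for every $T$, with $c_1=\beta^2/2$.

The matrix $N_T-S_T$ is positive semidefinite of rank at most one. Interlacing of eigenvalues therefore gives
$$c_1/C_1\le\det S_T/\det N_T\le1. \tag{5}$$
It remains to control $\det N_T$.

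Let $s_1,\dots,s_d$ be the singular values of the $k\times d$ matrix with rows $\sqrt{d/k}\,U_i'$, $i\in T$. Define
$$\varphi(x)=(x^2-1-2\log x)^{1/2}\quad\text{for }x\ge\sqrt{c_1},$$
and extend $\varphi$ as a constant to $[0,\sqrt{c_1}]$. This function is Lipschitz and $\varphi(1)=0$. Put $\xi_T=(\sum_j\varphi(s_j)^2)^{1/2}$. Since $\operatorname{tr}N_T=d$, we have
$$\xi_T^2=-\log\det N_T\qquad\text{whenever }N_T\succeq c_1I.$$

By Mirsky's inequality, the vector of ordered singular values is 1-Lipschitz in the Frobenius norm. So $\xi_T$ is a $C\sqrt{d/k}$-Lipschitz function of $(U_i)_{i\in T}$, and (F3) gives
$$P(|\xi_T-\bar\xi|>t)\le2e^{-ckt^2},\qquad\bar\xi=E\xi_T.$$
Choose a constant $t$ for which this is at most $2e^{-2n}$, and take a union bound over the at most $2^n$ sets $T$. Since $\varphi(x)\le C|x^2-1|$,
$$\bar\xi^{\,2}\le C\,E\|N_T-I\|_F^2=C(d^2-d)/k.$$
Hence $|\xi_T^2-\bar\xi^{\,2}|\le t(2\bar\xi+t)\le C(1+d/\sqrt n)$ for all $T$. Together with (5), this proves the lemma with $b=-\bar\xi^{\,2}$. ■

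The number $b$ carries the bias of order $d^2/n$. It is the same for all subsamples of size $k$, which is why we compare only subsamples of that size.

### 2.2 Admissible radii

A pair $(H,r)$, consisting of a set $H$ of at least $(1-\varepsilon_0)n$ indices and positive radii $(r_i)_{i\in H}$, is *admissible* for $\mathbf y$ if
$$|\log\det S_T(\mathbf y,r)-b|\le\eta\qquad\text{for all }T\subset H\text{ with }|T|=k.$$
The radii are free variables and need not come from an ellipsoid. On $\Omega$, the pair $(G,\mathbf R)$ is admissible for every $\varepsilon_0$-corruption. The next result shows that all admissible pairs are close to this one.

**Lemma 2.2** *On $\Omega$, let $(H,r)$ be admissible for an $\varepsilon_0$-corruption of $\mathbf X$. Put $K=H\cap G$ and $\Delta_i=d\log(r_i/R_i)$. Then $|\Delta_i|\le\eta$ for all but at most $2k$ indices in $K$, and*
$$\sum_{i\in K}\min\{|\Delta_i|,d\}\le Cn\eta.$$

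**Proof.** Note that $|K|\ge(1-2\varepsilon_0)n\ge20k$. For $T\subset K$ with $|T|=k$ and positive $\alpha=(\alpha_i)$, let $S_T(\alpha)$ be the matrix (4) for the data $\mathbf X$ and weights $\alpha_iR_i^{-2}$. Put
$$f_T(\alpha)=\log\det S_T(\alpha)-\log\det S_T(1).$$
Then $f_T$ is increasing, $f_T(1)=0$, and $f_T(e^t\alpha)=f_T(\alpha)+dt$. With $w_i=(R_i/r_i)^2$, admissibility and Lemma 2.1 give
$$|f_T(w)|\le2\eta\qquad\text{for all such }T. \tag{6}$$

Let $\rho=2\eta/d$. Split $K$ into $K_+$, $K_-$ and $K_0$ according as $\log w_i>\rho$, $\log w_i<-\rho$, or $|\log w_i|\le\rho$. A $k$-subset $T$ of $K_+$ would have $f_T(w)>d\rho=2\eta$, contradicting (6). So $|K_+|<k$, and likewise $|K_-|<k$. Since $\Delta_i=-\frac d2\log w_i$, the first assertion follows.

For the second assertion we use a quantitative form of monotonicity. If $0<\alpha_i\le\beta_i\le2$ and $\beta_i-\alpha_i\le1$ on $T$, then
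$$\sum_{i\in T}(\beta_i-\alpha_i)\le C\,\frac kd\,\big(1+f_T(\beta)-f_T(\alpha)\big). \tag{7}$$
To prove this, let $m$ be the weighted mean used in $S_T(\beta)$, and put
$$u_i=U_i-m/R_i,\qquad E=\frac dk\sum_{i\in T}(\beta_i-\alpha_i)u_iu_i'.$$
By (4), $S_T(\alpha)\preceq S_T(\beta)-E$ and $S_T(\beta)\preceq2N_T\preceq2C_1I$. Concavity of $\log\det$ gives
$$f_T(\beta)-f_T(\alpha)\ge\operatorname{tr}\big(S_T(\beta)^{-1}E\big)\ge\frac{\operatorname{tr}E}{2C_1}.$$
Let $v$ be a unit vector whose span contains $m$. Then $|u_i|^2\ge1-(v'U_i)^2$, so
$$\operatorname{tr}E\ge\frac dk\sum_{i\in T}(\beta_i-\alpha_i)-v'N_Tv.$$
As $v'N_Tv\le C_1$, this proves (7).

Complete $K_+$ to a $k$-set $T$ with elements of $K_0$. Apply (7) with $\alpha=1$ and $\beta_i=\min\{e^\rho w_i,2\}\ge1$. By (6), $f_T(\beta)\le f_T(e^\rho w)\le4\eta$. On $K_+$ we have $\beta_i-1\ge\min\{\log w_i,1\}$. Hence
$$\sum_{i\in K_+}\min\{|\log w_i|,1\}\le Ck\eta/d.$$
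Complete $K_-$ in the same way, and apply (7) with $\beta=1$ and $\alpha_i=e^{-\rho}w_i\le1$. Now $f_T(\alpha)\ge-4\eta$, and on $K_-$ we have $1-\alpha_i\ge\frac12\min\{|\log w_i|,1\}$. So the same bound holds for $K_-$. Each index in $K_0$ contributes at most $\rho$. Finally, $\min\{|\Delta_i|,d\}\le d\min\{|\log w_i|,1\}$. ■

### 2.3 The estimated scores

Fix an integer $L\ge1$. Given $\mathbf Y$, choose admissible pairs $(H_1,r^1),\dots,(H_L,r^L)$ in succession, each $H_l$ covering as many previously uncovered indices as possible. If $i$ is first covered at step $l$, set
$$\hat Z_i=\log\big(v_d\,(r_i^l)^d\big).$$
Set $\hat Z_i=+\infty$ if $i$ is never covered, or if no admissible pair exists.

These choices can be made measurably and equivariantly. Under $y_i\mapsto By_i+a$, admissible pairs correspond through $r\mapsto|\det B|^{1/d}r$. Choose the sets by a fixed ordering. Choose the radii by a semialgebraic selection (F7), in the affine coordinates given by the first $d+1$ affinely independent observations, and rescale. Then $e^{\hat Z_i}$ is semialgebraic, and the affine map adds $\log|\det B|$ to every $\hat Z_i$.

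**Theorem 2.1** *Assume Condition A. On $\Omega$, the following holds for every corruption with $|G|=n-m$ and $m\le\varepsilon_0n$. The set $J=\{i\in G:\hat Z_i<\infty\}$ satisfies*
$$|G\setminus J|\le m/L,\qquad\sum_{i\in J}\min\{|\hat Z_i-Z_i|,d\}\le CLn\eta.$$
*If $L=1$, then also $|\hat Z_i-Z_i|\le\eta$ for all but at most $n/10$ indices in $J$.*

**Proof.** Since $(G,\mathbf R)$ is admissible, $H_1$ omits at most $m$ indices. Let $u=|G\setminus J|$. At each of the steps $2,\dots,L$, choosing $G$ would have covered at least $u$ new indices, so the step actually taken covered at least $u$. These $(L-1)u$ indices and the $u$ indices of $G\setminus J$ are distinct and lie outside $H_1$. Hence $Lu\le m$. The other assertions follow by applying Lemma 2.2 to each pair. ■

The construction uses neither the generator nor the actual number of outliers.

## 3 Upper bounds for the scale curve

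Let $\hat Q$ and $Q_n$ be the empirical quantile functions of $(\hat Z_i)$ and $(Z_i)$. We use repeatedly that if two distribution functions differ by at most $h$, then their quantile functions satisfy $Q_1(p-h)\le Q_2(p)\le Q_1(p+h)$.

### 3.1 Unknown generator

**Theorem 3.1** *Assume Condition A, $n\le d^2$ and $\varepsilon\le1/20$, and take $L=1$. With probability at least $0.99$, for every $\varepsilon$-corruption,*
$$\|\hat Q-Q_F\|\le C\Big\{\sigma(F)\Big(\varepsilon+\frac1{\sqrt n}\Big)+\frac d{\sqrt n}\Big\}.$$

**Proof.** Here $\eta\le Cd/\sqrt n$. Work on $\Omega$ and on the event that the empirical distribution function of the $Z_i$ is within $2/\sqrt n$ of the true one. By (F5), both hold with probability at least $0.99$.

Put $\tilde Z_i=\hat Z_i$ if $i\in J$ and $|\hat Z_i-Z_i|\le d$, and $\tilde Z_i=Z_i$ otherwise. Let $\tilde Q$ be the corresponding quantile function, and put $e=|\tilde Q-Q_n|$. By Theorem 2.1,
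$$\int_0^1e(p)\,dp\le\frac1n\sum_i|\tilde Z_i-Z_i|\le C\eta.$$
The same theorem shows that $\tilde Z_i\ne\hat Z_i$ for a fraction of at most $\rho=2\varepsilon+C/\sqrt n$ of the indices. Put $h=\rho+2/\sqrt n$, which is at most $1/8$ when $C_0$ is large. For $1/4\le p\le3/4$,
$$Q_F(p-h)-e(p-\rho)\le\hat Q(p)\le Q_F(p+h)+e(p+\rho).$$
Now integrate, using $\int_{1/4}^{3/4}\{Q_F(p+h)-Q_F(p-h)\}\,dp\le2h\,\sigma(F)$. ■

A large $L$ gives a pointwise bound for any contamination level below $1/2$. Let $Q_G$ be the empirical quantile function of $(Z_i)_{i\in G}$.

**Theorem 3.2** *Fix $\varepsilon_0<1/2$ and assume Condition A. Let $0<\delta<1$, $L=\lceil1/\delta\rceil$ and $\tau=C\eta/\delta^2$, and suppose $\tau\le d$. On $\Omega$, for every corruption with $|G|=(1-\varepsilon)n$ and $\varepsilon\le\varepsilon_0$, and all $p\in(\varepsilon+2\delta,\,1-\varepsilon-2\delta)$,*
$$Q_G\Big(\frac{p-\varepsilon-2\delta}{1-\varepsilon}\Big)-\tau\le\hat Q(p)\le Q_G\Big(\frac{p+2\delta}{1-\varepsilon}\Big)+\tau. \tag{8}$$

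**Proof.** By Theorem 2.1 and Markov's inequality, $|\hat Z_i-Z_i|\le\tau$ for all but $2\delta n$ indices in $G$. At least $(p+2\delta)n$ indices in $G$ have $Z_i\le Q_G((p+2\delta)/(1-\varepsilon))$, which gives the upper bound. At least $pn$ indices have $\hat Z_i\le\hat Q(p)$. Hence at least $(p-\varepsilon-2\delta)n$ indices in $G$ have $Z_i\le\hat Q(p)+\tau$, which gives the lower bound. ■

Apart from $\delta$ and $\tau$, the bounds (8) are those for the sample quantile of a statistician who knows $\mu$ and $A$. The derivatives at $\varepsilon=0$ of their population versions, $Q_F((p-\varepsilon)/(1-\varepsilon))$ and $Q_F(p/(1-\varepsilon))$, are the two values of the influence function (2).

### 3.2 Known generator

Call a statistic $\Theta$ *equivariant* if the map $y_i\mapsto By_i+a$ adds $\log|\det B|$ to it. Distances between samples are Hamming distances. The following lemma holds for any $F_0$.

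**Lemma 3.1** *Let $\Theta$ be equivariant, with $e^\Theta$ semialgebraic and values in $(0,\infty]$. Let $h\ge1$ be an integer and $D>0$. Suppose that, for some $\theta$ and with $F_0$-probability greater than $1/2$,*
$$|\Theta(\mathbf Y)-\theta|\le D\qquad\text{for all }\mathbf Y\text{ within distance }3h\text{ of }\mathbf X.$$
*Then there is an equivariant $\Theta^*$ with the following property. For all integers $m\ge0$ and $l\ge1$ with $m+l\le h$, with $F_0$-probability at least $1-4e^{-l^2/n}$,*
$$|\Theta^*(\mathbf Y)|\le8D(m+l)/h\qquad\text{for all }\mathbf Y\text{ within distance }m\text{ of }\mathbf X.$$

**Proof.** Let $\Theta_j(\mathbf y)$ be the infimum of $\Theta$ over the samples within distance $j$ of $\mathbf y$. It is equivariant, measurable by (F7), and nonincreasing in $j$. Moreover,
$$\Theta_{j+r}(\mathbf y)\le\Theta_j(\mathbf y')\qquad\text{if }\mathbf y,\mathbf y'\text{ are within distance }r. \tag{9}$$
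For $0\le j\le3h$, let $\theta_j$ be the lower median of $\Theta_j(\mathbf X)$ under $F_0$. These numbers are nonincreasing and lie in $[\theta-D,\theta+D]$.

We claim that some integer $j\in[h,2h]$ satisfies
$$\theta_{j-r}-\theta_{j+r}\le8Dr/h\qquad\text{for all }r=1,\dots,h. \tag{10}$$
Otherwise each such $j$ has a violating $r_j$, and the intervals $[j-r_j,j+r_j]$ cover $[h,2h]$. In a minimal subcover no point lies in three intervals. The decreases of $(\theta_j)$ over its intervals therefore sum to at most $4D$. But they sum to more than $(8D/h)\sum r_j\ge4D$, a contradiction.

Fix $j$ as in (10), and put $\Theta^*=\Theta_j-\theta_j$ and $r=m+l$. Each of the sets $\{\Theta_{j-r}\le\theta_{j-r}\}$ and $\{\Theta_{j+r}\ge\theta_{j+r}\}$ has probability at least $1/2$. By (F4), with probability at least $1-4e^{-l^2/n}$ the sample $\mathbf X$ is within distance $l$ of both. Then $\mathbf Y$ is within distance $r$ of both, and (9) gives $\theta_{j+r}\le\Theta_j(\mathbf Y)\le\theta_{j-r}$. Apply (10). ■

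The statistic $\Theta_j$ is itself a sample generalized quantile. It equals $\inf\{\lambda(H):|H|\ge n-j\}$, where $\lambda(H)$ is the infimum of $\Theta$ over the samples that agree with the data on $H$. Inequality (10) selects a level at which its median curve has controlled slope.

**Theorem 3.3** *Assume Condition A for $F_0$. There is an equivariant estimator, not depending on $\varepsilon$, which shows that for all $\varepsilon\le1/100$,*
$$\mathcal M(\mathcal F(F_0))\le C\Big(\sigma(F_0)+1+\frac d{\sqrt n}\Big)\Big(\varepsilon+\frac1{\sqrt n}\Big).$$

**Proof.** Take $L=1$, $\Theta=\hat Q(1/2)$ and $h=\lfloor n/60\rfloor$. On $\Omega$, for every $\mathbf Y$ within distance $3h$ of $\mathbf X$, Theorem 2.1 gives $|\hat Z_i-Z_i|\le\eta$ for all but $n/20+n/20+n/10=n/5$ indices. Hence
$$Q_n(0.3)-\eta\le\Theta(\mathbf Y)\le Q_n(0.7)+\eta.$$
By (F5), Lemma 3.1 applies with $\theta=Q_{F_0}(1/2)$ and $D=\sigma(F_0)+\eta$. Take $m=\lfloor\varepsilon n\rfloor$ and $l=\lceil3\sqrt n\rceil$, so that $m+l\le h$ when $C_0$ is large. The estimator $Q_{F_0}+\Theta^*$ has the required error at $F_0$. By equivariance it has the same error at every affine image of $F_0$. ■

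## 4 Lower bounds

Put $\Lambda=1+n\varepsilon^2$, with $\varepsilon\le1/2$, so that $\sqrt{\Lambda/n}\asymp\varepsilon+n^{-1/2}$. As in [4], robustness forces high confidence on clean data.

**Lemma 4.1** *Suppose that, with probability at least $0.99$, an estimator has error at most $t$ on every $\varepsilon$-corruption. Then its error on the clean sample exceeds $t$ with probability at most $e^{-\Lambda/4}/20$.*

**Proof.** A sample with error greater than $t$ is at distance more than $\varepsilon n$ from a set of probability at least $0.99$. By (F4), the probability in question is at most $\min\{0.01,\ e^{-n\varepsilon^2}/0.99\}$. The geometric mean of these two numbers, with weights $3/4$ and $1/4$, is less than $e^{-\Lambda/4}/20$. ■

### 4.1 The term predicted by the influence function

**Theorem 4.1** *If $F_0$ satisfies Condition B, then $\mathcal M(\mathcal F(F_0))\ge cs(\varepsilon+n^{-1/2})$.*

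**Proof.** Center $F_0$ at the origin, and compare $X$ with $e^{\Delta/d}X$, where $\Delta=s\sqrt{\Lambda/2n}$. Their log scale curves differ by $\Delta$. Their Hellinger affinity is that of $Z$ and $Z+\Delta$, which is at least $1-\Delta^2/(8s^2)$. By Le Cam's inequality, the two error probabilities of any test based on $n$ observations sum to at least
$$\tfrac12\big(1-\Lambda/(16n)\big)^{2n}\ge\tfrac12e^{-\Lambda/4}.$$
An estimator with $t<\Delta/2$ would therefore contradict Lemma 4.1. ■

### 4.2 The term due to the dimension

The next two proofs use one Bayesian model. Let $M$ be Wishart with $d+1$ degrees of freedom and identity scale. Its density on the positive definite matrices is proportional to $e^{-\operatorname{tr}M/2}$. Given $M$, let $g_1,\dots,g_n$ be independent $N(0,M^{-1})$. Put
$$q_i=g_i'Mg_i,\qquad\Psi=I+\sum_ig_ig_i',\qquad\nu=n+d+1,\qquad W=\Psi^{1/2}M\Psi^{1/2}/\nu.$$
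Given $g=(g_i)$, the density of $M$ is proportional to
$$(\det M)^{n/2}e^{-\operatorname{tr}(M\Psi)/2}. \tag{11}$$
So $\nu W$ is Wishart with $\nu$ degrees of freedom and identity scale, independent of $g$.

**Theorem 4.2** *If $C_0d\le n\le d^2/4$, then for every elliptical $F_0$,*
$$\mathcal M(\mathcal F(F_0))\ge c\,\frac d{\sqrt n}\Big(\varepsilon+\frac1{\sqrt n}\Big).$$

**Proof.** We may take $F_0$ spherical and centered. Let $R_1,\dots,R_n$ be radii from $F_0$, independent of $(M,g)$. Given $M$, the points $X_i=R_ig_i/\sqrt{q_i}$ are a sample from the image of $F_0$ under $M^{-1/2}$. Its log scale curve is $Q_{F_0}-\frac12\log\det M$.

Let $\mathcal G$ be generated by $g$, the $R_i$, the $q_i$, and $\operatorname{tr}M$. Suppose an estimator has minimax guarantee $t$. Averaging it over $p$ and applying Lemma 4.1 gives a $\mathcal G$-measurable $\psi$ with
$$P(|\psi-\log\det W|>2t)\le e^{-\Lambda/4}/20. \tag{12}$$

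Given $\mathcal G$, the matrix $W$ is confined by $n+1$ linear constraints to an affine space of symmetric matrices. Its dimension $N$ satisfies $d^2/4\le N\le d^2$. On this space $\operatorname{tr}(M\Psi)=\operatorname{tr}M+\sum q_i$ is constant. By (11), the conditional density of $W$ is proportional to $(\det W)^{n/2}$ on the positive definite part.

Let $W^*$ be a conditionally independent copy of $W$. By (F2), with probability at least $0.95$ the pair is *regular*, meaning that
$$\tfrac12I\preceq W,W^*\preceq2I,\qquad\|W-W^*\|_F^2\le Cd^2/n.$$
For a regular pair and $|u|\le1/6$, put
$$W_u=W+u(W-W^*),\qquad\ell(u)=\tfrac n2(\log\det W_u-\log\det W).$$
Then $W_u\succeq I/4$, so $\ell''(u)\ge-8n\|W-W^*\|_F^2$. Consequently
$$\ell(u)+\ell(-u)\ge-Cu^2d^2. \tag{13}$$

For fixed $\mathcal G$ and $W^*$, the map $W\mapsto W_u$ is a dilation of the affine space with Jacobian $(1+u)^N$. Hence, for any event $\mathcal B$ of regular pairs, its image $\mathcal B_u$ has probability
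$$P(\mathcal B_u)=E\big[\mathbf 1_{\mathcal B}\,(1+u)^Ne^{\ell(u)}\big]. \tag{14}$$

Take $u=a\sqrt\Lambda/d\le a$, with $a$ a small constant. Let $\mathcal B$ be the event that the pair is regular, $|\psi-\log\det W|\le2t$, and $(1+u)^Ne^{\ell(u)}\le4$. The expectation in (14) over all regular pairs is at most one. Markov's inequality and (12) thus give
$$P(\mathcal B)\ge0.95-0.25-0.05>1/2.$$
On $\mathcal B$, (13) gives
$$\ell(-u)\ge N\log(1+u)-\log4-Cu^2d^2.$$
This has two consequences when $a$ is small. First,
$$(1-u)^Ne^{\ell(-u)}\ge\tfrac14e^{-(C+2)u^2d^2}\ge\tfrac14e^{-\Lambda/4},$$
so $P(\mathcal B_{-u})\ge e^{-\Lambda/4}/8$ by (14). Second, since $ud^2\ge ad$ and $d\ge4C_0$ is large, $\ell(-u)\ge ud^2/16$. That is,
$$\log\det W_{-u}-\log\det W\ge ud^2/(8n).$$
If $4t<ud^2/(8n)$, then $\psi$ is in error by more than $2t$ throughout $\mathcal B_{-u}$, contradicting (12). Hence $t\ge ad\sqrt\Lambda/(32n)$. ■

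### 4.3 The cost of an unknown generator

**Theorem 4.3** *If $\sigma\ge C\sqrt d$ and $C_0d\le n\le cd^2/\log d$, then, even for $\varepsilon=0$,*
$$\mathcal M(\mathcal F_\sigma)\ge c\,d/\sqrt{n\log n}.$$

**Proof.** A large $C_0$ forces $d$ to be large, so we may use asymptotic notation as $d\to\infty$, uniformly in $n$. Let $\omega^2=C_2n\log n/d^2$, with $C_2$ chosen below. The bounds on $n$ ensure that $\omega\le1/2$ and $\omega\sqrt d\to\infty$.

Let $F_0=N(0,I)$, and let $F_1$ have density $(1+\cos(\omega|x|^2))/\kappa$ with respect to $F_0$. The normalizing constant satisfies
$$|\kappa-1|\le(1+4\omega^2)^{-d/4}\le n^{-2}.$$
Let $P_0$ and $P_1$ be the laws of samples from the images of $F_0$ and $F_1$ under $M^{-1/2}$, averaged over $M$.

*(i) The laws $P_0$ and $P_1$ are close.* With expectations taken in the normal model above,
$$\frac{dP_1}{dP_0}(g)=\kappa^{-n}E\Big[\prod_j(1+\cos\omega q_j)\,\Big|\,g\Big]=\kappa^{-n}\sum_{t\in\{-1,0,1\}^n}2^{-|t|}E\big[e^{\mathrm i\omega\sum t_jq_j}\mid g\big], \tag{15}$$
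where $|t|$ is the number of nonzero entries of $t$. Put $A_t=\Psi^{-1/2}(\sum t_jg_jg_j')\Psi^{-1/2}$. It has operator norm at most one, and $\sum t_jq_j=\operatorname{tr}(\nu WA_t)$. By (F2),
$$\big|E[e^{\mathrm i\omega\sum t_jq_j}\mid g]\big|=\det(I+4\omega^2A_t^2)^{-\nu/4}\le e^{-\nu\omega^2\|A_t\|_F^2/2}. \tag{16}$$

The vectors $z_j=M^{1/2}g_j$ are independent standard normal. We have $\Psi^{-1/2}g_j=Bz_j$, where $B'B=(M+\sum z_jz_j')^{-1}$. By (F2), $B'B\succeq I/(2\nu)$ with probability $1-o(1)$, and then
$$\|A_t\|_F\ge\Big\|\sum t_jz_jz_j'\Big\|_F\Big/(2\nu).$$
We claim that, with probability $1-o(1)$,
$$\Big\|\sum t_jz_jz_j'\Big\|_F^2\ge|t|\,d^2/16\qquad\text{for all }t. \tag{17}$$

Split $z_j=(a_j,b_j)$ into blocks of dimensions $\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. With probability $1-o(1)$, we have $d/4\le|a_j|^2\le d$ and $(a_i'a_j)^2\le Cd\log n$ for all $i\ne j$. Condition on such $a_j$. The $d_2$ columns of the block $\sum t_ja_jb_j'$ are independent $N(0,\Gamma)$, where $\Gamma=\sum_{t_j\ne0}a_ja_j'$. The squared norm of the block has mean $d_2\operatorname{tr}\Gamma\ge|t|d^2/8$. Also $\operatorname{tr}\Gamma^2\le|t|d^2+C|t|^2d\log n$. By (F6), the squared norm falls below half its mean with probability at most
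$$\exp\Big\{-\frac{d_2(\operatorname{tr}\Gamma)^2}{16\operatorname{tr}\Gamma^2}\Big\}\le e^{-c|t|d}+e^{-cd^2/\log n}.$$
The sum over $t\ne0$ is at most $\sum_{l\ge1}(2n)^le^{-cld}+3^ne^{-cd^2/\log n}$. This is $o(1)$ when the constant in the upper bound on $n$ is small, which proves (17).

For a large constant $C_2$, the right side of (16) is therefore at most $n^{-2|t|}$ for all $t$. The terms with $t\ne0$ in (15) sum in absolute value to at most $(1+n^{-2})^n-1=o(1)$. Thus $dP_1/dP_0\to1$ in $P_0$-probability, and the total variation distance tends to zero.

*(ii) The curves are far apart.* Let $G_0$ and $G_1$ be the distribution functions of $|X|^2$ under $F_0$ and $F_1$, and let $f$ be the $\chi_d^2$ density. Two integrations by parts, with $\int|f''|=O(1/d)$, give
$$G_1(x)-G_0(x)=\frac{f(x)\sin\omega x}{\omega}+O\Big(\frac1{d\omega^2}+\frac1{n^2}\Big).$$
In particular $G_1-G_0\to0$ uniformly. So both laws have spread $O(\sqrt d)$, and their affine images belong to $\mathcal F_\sigma$.

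For $1/4\le p\le3/4$, the quantiles $x_l=G_l^{-1}(p)$ equal $d+O(\sqrt d)$. In that range $f\asymp d^{-1/2}$, and $f$ changes by a factor $1+o(1)$ over distances $o(\sqrt d)$. It follows that $x_0-x_1=(\sin\omega x_1+o(1))/\omega$, and hence
$$Q_{F_0}(p)-Q_{F_1}(p)=\frac d2\log\frac{x_0}{x_1}=\frac{\sin\omega x_1+o(1)}{2\omega}.$$
For $p$ uniform on $[1/4,3/4]$, the variable $x_1$ has density $2f(x)(1+\cos\omega x)/\kappa$ on an interval of length of order $\sqrt d\gg1/\omega$. Therefore $\omega x_1$ modulo $2\pi$ converges in law to the density $(1+\cos\theta)/2\pi$. This gives
$$\inf_{a\in\mathbb R}\|Q_{F_0}-Q_{F_1}-a\|\ge c/\omega.$$

Finally, suppose an estimator has minimax guarantee $t$. With $P_l$-probability at least $0.99$, it is within $t$ of a vertical translate of $Q_{F_l}$, for $l=0,1$. By (i) these two events intersect. By (ii), $2t\ge c/\omega$. ■

## 5 The minimax error of the scale curve

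We can now combine the bounds.

**Theorem 5.1** *Assume Condition A and $\varepsilon\le1/100$.*

(i) *Let $\sigma=\sigma(F_0)\ge1$, and let $F_0$ satisfy Condition B with $s\ge\sigma/K$. Then, with constants depending only on $K$,*
$$\mathcal M(\mathcal F(F_0))\asymp\Big(\sigma+\frac d{\sqrt n}\Big)\Big(\varepsilon+\frac1{\sqrt n}\Big).$$

(ii) *If $\sigma\ge C\sqrt d$ and $n\le cd^2/\log d$, then*
$$c\Big\{\sigma\Big(\varepsilon+\frac1{\sqrt n}\Big)+\frac d{\sqrt n}\Big(\varepsilon+\frac1{\sqrt{\log n}}\Big)\Big\}\le\mathcal M(\mathcal F_\sigma)\le C\Big\{\sigma\Big(\varepsilon+\frac1{\sqrt n}\Big)+\frac d{\sqrt n}\Big\}.$$

**Proof.** Part (i) follows from Theorems 3.3, 4.1 and 4.2. Theorem 4.2 is not needed when $n>d^2/4$, since then $d/\sqrt n<2\sigma$.

The upper bound in (ii) is Theorem 3.1. For the lower bound, apply Theorems 4.1 and 4.2 to a law whose score is normal with standard deviation $\sigma/3$. Its affine images lie in $\mathcal F_\sigma$. The remaining term comes from Theorem 4.3. ■

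The bounds in (ii) match when $\varepsilon$ is bounded below or $\sigma\gtrsim d$. Otherwise they differ by at most a factor of order $\sqrt{\log n}$, and we leave that gap open. We also note that the term $\varepsilon d/\sqrt n$ in Theorem 4.2 is proved for adversarial replacement. We do not claim it for mixture contamination.

### 5.1 The exact minimax bias at the normal distribution

Consider now a sample from $(1-\varepsilon)F+\varepsilon F'$, with $F$ normal and $F'$ arbitrary. Let
$$\beta_\varepsilon=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big)$$
be Huber's minimax bias for a univariate normal location [9].

**Corollary 5.1** *Fix $0<\varepsilon<1/2$, and let $d\to\infty$ and $n/d\to\infty$. For suitable $\varepsilon_0$ and $L$, uniformly in $F$ and $F'$,*
$$|\hat Q(1/2)-Q_F(1/2)|\le\sqrt{d/2}\,\big(\beta_\varepsilon+o_P(1)\big).$$
*For $\beta<\beta_\varepsilon$ and all large $d$, every estimator has error at least $\beta\sqrt{d/2}$ with probability at least $1/2$ for some $F$ and $F'$. Equivalently, the minimax error for $\log\det\Sigma$ is asymptotic to $\beta_\varepsilon\sqrt{2d}$.*

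**Proof.** Generate the data by replacing each $X_i$ independently with probability $\varepsilon$. Then $G$ is independent of $\mathbf X$, and $|G|/n\to1-\varepsilon$ in probability. Take $\varepsilon<\varepsilon_0<1/2$. Since $\eta=o(\sqrt d)$, we can let $\delta\to0$ in Theorem 3.2 so slowly that $\tau=o(\sqrt d)$. The standardized score $(Z-Q_F(1/2))/\sqrt{d/2}$ converges in law to $N(0,1)$. So (8) gives the upper bound.

For the lower bound, let $\Delta=2\beta\sqrt{d/2}$, with $0<\beta<\beta_\varepsilon$. The log scale curves of $N(0,I)$ and $N(0,e^{2\Delta/d}I)$ differ by $\Delta$. Their likelihood ratio is monotone in $|x|$, so their total variation distance tends to $2\Phi(\beta)-1<\varepsilon/(1-\varepsilon)$. Two laws at distance at most $\varepsilon/(1-\varepsilon)$ have a common $\varepsilon$-contaminated version [3, Section 5]. Under that version, any estimator misses one of the two targets by at least $\Delta/2$ with probability at least $1/2$. ■

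Thus the univariate minimax bias is attained, with its constant, once $n/d\to\infty$. The estimator of $Q_F(1/2)$ is not told that $F$ is normal.

### 5.2 The kurtosis curve

The kurtosis curve $k_F(p)$ of [21] is determined by
$$a=Q_F\big(\tfrac{1+p}2\big)-Q_F\big(\tfrac12\big),\qquad b=Q_F\big(\tfrac12\big)-Q_F\big(\tfrac{1-p}2\big)$$
through the identity
$$\log\frac{1+k_F(p)}{1-k_F(p)}=\log(e^a-1)-\log(1-e^{-b}).$$
The right side is increasing in $a$ and decreasing in $b$. Its partial derivatives are at most $2$ in absolute value when $a,b\ge1$. The band (8), applied at three levels, therefore also bounds the error of the plug-in kurtosis curve on this logarithmic scale, wherever the true and estimated increments are at least one.

## References

[1] Asi, H. and Duchi, J. C. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *Advances in Neural Information Processing Systems* **33**.

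[2] Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *Journal of Multivariate Analysis* **137** 161–172.

[3] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* **46** 1932–1960.

[4] Cherapanamjeri, Y. and Lee, D. (2024). Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306.

[5] Diakonikolas, I. and Kane, D. M. (2021). The sample complexity of robust covariance testing. arXiv:2012.15802.

[6] Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *Proceedings of PODS 2003* 202–210.

[7] Einmahl, J. H. J. and Mason, D. M. (1992). Generalized quantile processes. *Annals of Statistics* **20** 1062–1078.

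[8] Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2022). Robustness implies privacy in statistical estimation. arXiv:2212.05015.

[9] Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* **35** 73–101.

[10] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28** 1302–1338.

[11] Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

[12] Liu, R. Y., Parelius, J. M. and Singh, K. (1999). Multivariate analysis by data depth: descriptive statistics, graphics and inference. *Annals of Statistics* **27** 783–858.

[13] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18** 1269–1283.

[14] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

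[15] Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications, Vol. B*, 283–297. Reidel.

[16] Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Proceedings of ITCS 2018.*

[17] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81** 73–205.

[18] Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* **15** 234–251.

[19] van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

[20] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

[21] Wang, J. and Serfling, R. (2006). Influence functions for a general class of depth-based generalized quantile functions. *Journal of Multivariate Analysis* **97** 810–826.

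## 6 Appendix: Standard results used in the proofs

**(F1)** For a class of slabs of VC dimension $v$, with probability at least $1-e^{-2nt^2}$, the empirical and true probabilities differ uniformly by at most $C\sqrt{v/n}+t$. This combines the VC bound [20, Chapter 8] with the bounded differences inequality.

**(F2)** If $n\ge d$ and the $U_i$ are independent and uniform on the sphere, then $d\sum_{i\le n}U_iU_i'\preceq CnI$ with probability at least $1-2e^{-n}$. If $\nu W$ is Wishart with $\nu\ge Cd$ degrees of freedom and identity scale, then $\frac12I\preceq W\preceq2I$ with probability at least $1-2e^{-c\nu}$. See [20, Section 4.6]. Moreover, $E\|W-I\|_F^2=d(d+1)/\nu$, and $|Ee^{\mathrm i\operatorname{tr}(\nu WA)}|=\det(I+4A^2)^{-\nu/4}$ for symmetric $A$ [14, Chapter 3].

**(F3)** Let $d\ge3$, and let $f$ be $\lambda$-Lipschitz for the Euclidean metric on a product of unit spheres of $\mathbb R^d$. Under the uniform measure, $P(|f-Ef|>t)\le2e^{-(d-2)t^2/(2\lambda^2)}$ [11].

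**(F4)** For a product probability on $n$ factors and a measurable set $\mathcal A$, the probability that the Hamming distance to $\mathcal A$ is at least $l$ is at most $e^{-l^2/n}/P(\mathcal A)$ [17, Proposition 2.1.1]. Events defined by quantifying over corruptions are universally measurable, so this applies to them.

**(F5)** An empirical distribution function differs from the true one by more than $t$ somewhere with probability at most $2e^{-2nt^2}$ [13].

**(F6)** For $\lambda_i\ge0$ and independent standard normal $\zeta_i$, the probability that $\sum\lambda_i(\zeta_i^2-1)\le-2(x\sum\lambda_i^2)^{1/2}$ is at most $e^{-x}$ [10, Lemma 1].

**(F7)** Semialgebraic sets are Borel and are closed under projection. Hence infima of semialgebraic families are semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic selection [19, Chapters 2 and 6].
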